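# Error Lower Bounds for Laplacian Eigenmaps on Domains with Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best error rate of semi-supervised learning by Laplacian Eigenmaps when the data has a smooth positive density on a $d$-dimensional manifold with boundary, and the regression function is $C^2$ with no critical point on the boundary. The analysis covers compactly supported nonincreasing kernels that are not positive definite, including $\epsilon$-neighborhood graphs, nearest neighbor graphs and truncated Gaussian weights. With $n$ noisy labels the rate is $n^{-3/(d+3)}$, however smooth the function is. It cannot be improved by any amount of unlabeled data, by any number of eigenvectors giving a unique least squares fit, or by any graph radius $h$ between a multiple of the connectivity scale and a small constant. The cause is an approximation error of order $h^3$ which, for random walk Laplacians, remains until all but $O(h^{-d})$ eigenvectors have been used.

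## 1 Introduction

Laplacian Eigenmaps is a standard method for semi-supervised learning (SSL). One builds a graph on all $u$ data points and fits the $n$ labels by least squares in the span $S_k$ of the first $k$ eigenvectors of the graph Laplacian (Belkin and Niyogi, 2004). Zhou and Srebro (2011) analyzed the method in the limit where $u\to\infty$ and the graph radius $h\to0$. Up to logarithms, they obtained the rate $n^{-2/(d+2)}$ for $C^1$ functions on a $d$-dimensional domain, and extended it to the minimax rate $n^{-2m/(2m+d)}$ for $C^m$ functions. Green et al. (2021) proved the same rates for finite graphs with $u=n$.

For $m\ge2$, both analyses rely on boundary conditions for the regression function $f$. In the limit $h\to0$ the reason is classical. The eigenfunctions satisfy the Neumann condition, and on $[0,1]$ the first $k$ cosines approximate even $f(x)=x$ only with squared error of order $k^{-3}$ (see, e.g., Eubank and Speckman, 1990).

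This example does not settle what the algorithm can do. The user chooses $h$, and once $k$ is of order $h^{-d}$ the limit operator no longer describes the eigenvectors. For some kernels they then approximate smooth functions far better than Neumann eigenfunctions do (Section 6). One might therefore hope to remove the boundary conditions by tuning the graph.

We show that this is impossible for the usual sparse graphs. Our main technical result (Theorem 6 in Section 4.1) applies to every compactly supported nonincreasing kernel that is not positive definite, and to every $f\in C^2$ with no critical point on the boundary. With high probability,

$$\min_{g\in S_k}\ \frac1u\sum_{i=1}^u\big(f(x_i)-g(x_i)\big)^2\ \ge\ c\,\big(k^{-3/d}+h^3\big) \tag{1}$$

simultaneously for all $C_0(\log u/u)^{1/d}\le h\le h_0$ and all $k\le cu$. For random walk Laplacians, including the two-step normalization of Zhou and Srebro, it holds for all $k\le u-Ch^{-d}$. In Section 5 we deduce that the best error rate over this range of radii is exactly $n^{-3/(d+3)}$, for every $u$ from $n$ to $\infty$.

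The new part of (1) is the term $h^3$. Near the boundary, the graph Laplacian converges to a nonlocal operator on a half-line. We prove that the boundary spreads a linear function over the whole bulk spectrum of this operator (Theorem 3). If the kernel is not positive definite, part of that spectrum belongs to eigenvectors that are reached only at very large $k$.

## 2 Setup

Let $\Omega\subset\mathbb R^N$ be a compact connected smooth $d$-dimensional manifold with nonempty smooth boundary. Let $p$ be a smooth positive density on $\Omega$; we also write $p$ for the corresponding measure. The pairs $(x_i,y_i)$, $i\le u$, are i.i.d., with $x\sim p$, $\mathbb E[y|x]=f(x)$, and $\mathrm{Var}(y|x)$ between two positive constants. Only the first $n\le u$ labels are observed.

Let $\pi$ be the empirical measure of $x_1,\dots,x_u$, and put $\|g\|_u^2=\int g^2d\pi$. Infinite unlabeled data, $u=\infty$, means $\pi=p$, and then $\log u/u$ and $1/u$ are read as $0$. We write $B(x,s)$ for the closed Euclidean ball, $\varrho$ for the geodesic distance to $\partial\Omega$, and $Z_s=\{\varrho\le s\}$.

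We assume throughout that

$$f\in C^2(\Omega),\qquad \nabla f(x)\neq0\ \text{ for all }x\in\partial\Omega . \tag{2}$$

For example, if $N=d$, every nonconstant linear function qualifies. Let $x_0$ maximize $f$ on $\partial\Omega$. The tangential gradient vanishes there, so

$$\nabla f(x_0)=\gamma\nabla\varrho(x_0),\qquad\gamma\ne0. \tag{3}$$

### 2.1 Graph Laplacian

A *kernel* is a bounded nonincreasing function $K$ on $[0,\infty)$ that is positive on $[0,1)$ and zero on $(1,\infty)$. It is *positive definite* if the Fourier transform $\hat K$ of $z\mapsto K(|z|)$ on $\mathbb R^d$ is nonnegative, and *indefinite* otherwise.

A bounded integrable function with nonnegative Fourier transform agrees almost everywhere with a continuous function. Hence every kernel with a jump at $1$ is indefinite. This includes 0/1 weights, and Gaussian weights truncated at any fixed multiple of their bandwidth.

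The edge weights are

$$w(x,y)=h^{-d}K\Big(\frac{|x-y|}{\max(r(x),r(y))}\Big).$$

For a *fixed radius* graph, $r\equiv h$. For a *nearest neighbor* graph, $r(x)=\inf\{s:\pi(B(x,s))\ge h^d\}$, which corresponds to $\lceil uh^d\rceil$ neighbors. Following Coifman and Lafon (2006), fix $\alpha\in\mathbb R$ and set

$$q(x)=\int w(x,y)\,d\pi(y),\qquad \tilde w(x,y)=\frac{w(x,y)}{q(x)^\alpha q(y)^\alpha},\qquad \tilde d(x)=\int\tilde w(x,y)\,d\pi(y).$$

The graph Laplacian is

$$Lg(x)=\frac1{M(x)}\int\tilde w(x,y)\big(g(x)-g(y)\big)\,d\pi(y), \tag{4}$$

where $M=\tilde d$ (*random walk*) or $M=1$ (*unnormalized*). The normalization of Zhou and Srebro is the random walk case with $\alpha=1/2$.

Let $\mu=M\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|g\|_A=\|g1_A\|$. The operator $L$ is self-adjoint on $L^2(\mu)$, with

$$\langle Lg,g\rangle=\tfrac12\iint\tilde w(x,y)(g(x)-g(y))^2\,d\pi(x)\,d\pi(y).$$

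We also write $L=V-W$, where $V$ is multiplication by $\tilde d/M$.

### 2.2 Laplacian Eigenmaps SSL

Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors of $L$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, with ties broken as a function of $\pi$. When $u=\infty$, the list consists of the eigenvalues below the essential spectrum. Let $S_k=\mathrm{span}(\phi_1,\dots,\phi_k)$, and let $\hat f_k$ minimize $\sum_{i\le n}(y_i-g(x_i))^2$ over $g\in S_k$. Define

$$E_k(f)=\min_{g\in S_k}\|f-g\|_u^2,\qquad \mathrm{MSE}_k=\mathbb E\big[\|\hat f_k-f\|_u^2\ \big|\ (x_i)_i\big].$$

The second quantity is defined when $\hat f_k$ is unique. We call $h$ *admissible* if

$$C_0(\log u/u)^{1/d}\le h\le h_0,\qquad h>0,$$

where $C_0$ is a sufficiently large constant and $h_0$ a sufficiently small one. These constants, and the generic positive constants $c,C$, depend only on $\Omega,p,K,\alpha,f$ and the bounds on the noise variance. They never depend on $n,u,h$ or $k$.

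### 2.3 Basic Estimates

Consider the sets $A$ obtained by intersecting an open or closed ball with a product of $N$ intervals. They form a VC class. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), there is an event $\mathcal G$ of probability at least $1-1/u$, determined by $\pi$, on which

$$|\pi(A)-p(A)|\le C\big(\sqrt{p(A)\log u/u}+\log u/u\big)$$

for all such $A$. If the ball has radius $s$ and $h$ is admissible, this gives

$$|\pi(A)-p(A)|\le\theta\max(s,h)^d,\qquad \theta=C\sqrt{\frac{\log u}{uh^d}}. \tag{5}$$

From now on we work on $\mathcal G$ with admissible $h$. Enlarging $C_0$ makes $\theta$ as small as we wish.

By (5), $\pi(B(x,s))\asymp s^d$ for $x\in\Omega$ and $ch\le s\le1$, and the upper bound also holds for $s\geq 1$. Hence $r\asymp h$ and $q,\tilde d,M,V\asymp1$. In particular $\|\cdot\|\asymp\|\cdot\|_u$. Moreover $\tilde w\le Ch^{-d}$, and there are constants $0<a<1<b$ such that $r\le bh$ and

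$$\tilde w(x,y)\ge ch^{-d}\ \text{ if }|x-y|\le ah,\qquad \tilde w(x,y)=0\ \text{ if }|x-y|>bh.$$

Fix positive constants $v_1,\Lambda$ with $v_1\le V\le\Lambda/2$. Then $0\le L\le\Lambda$.

Let $v(p_0)$ be the value of $V$ when $\pi$ is replaced by $p_0$ times Lebesgue measure on $\mathbb R^d$. It is continuous in $p_0$, does not depend on $h$, and equals $1$ in the random walk case. Put $v_0=v(p(x_0))$.

**Lemma 1.** *For every kernel the following hold.*

*(a) $\lambda_k\le Ch^2k^{2/d}$.*

*(b) Let $A\subset\Omega$ be measurable and $\delta>0$. Among the functions supported on $A$, there is a subspace of codimension at most $C\delta^{-2}h^{-d}\pi(A)$ on which $|\langle Wg,g\rangle|\le\delta\|g\|^2$.*

*(c) If $\varrho(x)\ge Ch$, then $V(x)=v(p(x))+O(\theta+h)$ and $|Lf(x)|\le Ch(\theta+h)$.*

*(d) For $h\le s\le\ell\le c$ and every $g$,*
$$\|g\|_{Z_s}^2\le C\,\frac s\ell\Big(\|g\|^2+\frac{\ell^2}{h^2}\langle Lg,g\rangle\Big).$$

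*Proof.* (a) Choose $k$ points $z_i\in\Omega$ at mutual distances at least $4s$, where $s=ck^{-1/d}$. If $s<bh$, use $L\le\Lambda$. Otherwise no edge joins the supports of two of the functions $(1-|x-z_i|/s)_+$, and each has Rayleigh quotient at most $Ch^2/s^2$. Apply the min-max principle.

(b) The compression of $W$ to $A$ has squared Hilbert–Schmidt norm at most $Ch^{-d}\pi(A)$. Remove its eigenvectors with eigenvalues larger than $\delta$ in absolute value.

(c) Put $\epsilon=\theta+h$. For $y\in\Omega\cap B(x,3bh)$ and $s\le2bh$, smoothness and (5) give
$$\pi(B(y,s))=p(x)\omega_ds^d+O(\epsilon h^d),$$
where $\omega_d$ is the volume of the unit ball. Thus $r(y)=(1+O(\epsilon))r_x$, where $r_x=h$ for a fixed radius graph and $r_x=h(p(x)\omega_d)^{-1/d}$ for a nearest neighbor graph.

For $y\in\Omega\cap B(x,bh)$, monotonicity places $w(y,\cdot)$ between the two functions $h^{-d}K(|y-\cdot|/((1\pm C\epsilon)r_x))$. Both are mixtures of indicators of balls, so both have $\pi$-integral $q_x+O(\epsilon)$, where $q_x=p(x)(r_x/h)^d\int_{\mathbb R^d}K(|z|)dz$. Therefore $\tilde w(x,\cdot)$ is within $O(\epsilon)$ of $q_x^{-2\alpha}h^{-d}K(|x-\cdot|/r_x)$ in $L^1(\pi)$. This proves the claim about $V$.

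By Taylor's formula, the claim about $Lf$ now follows from
$$\int_{B(x,s)}(y-x)\,d\pi(y)=O(\epsilon h^{d+1}),\qquad s\le2bh.$$
With $p$ in place of $\pi$, this integral is $O(h^{d+2})$ by the symmetry of the tangent ball. Each coordinate of $y-x$ on the ball is a signed mixture, of total weight $2s$, of indicators of coordinate half-spaces. So (5) bounds the difference between the two integrals by $C\theta h^{d+1}$.

(d) Use collar coordinates $\partial\Omega\times[0,c]$. Partition $\partial\Omega$ into the Voronoi cells of a maximal $a'h$-separated set, and $[0,c]$ into intervals of length $a'h$. For a small constant $a'$, any two consecutive product cells in a column have union of diameter at most $ah$. Every cell has $\pi$-measure $\asymp h^d$.

Let $g_i$ be the root mean square of $g$ on the $i$th cell of a column. By the triangle inequality, $(g_i-g_{i+1})^2$ is at most the mean of $(g(x)-g(y))^2$ over the product of the two cells. So the sum of $h^d(g_i-g_{i+1})^2$ over all $i$ and all columns is at most $C\langle Lg,g\rangle$. Also, for $l=\lceil\ell/(a'h)\rceil+1$,
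$$\max_{i\le l}g_i^2\le\frac2l\sum_{i\le l}g_i^2+2l\sum_{i<l}(g_i-g_{i+1})^2 .$$
The layer $Z_s$ meets $O(s/h)$ cells of each column. Multiply by $h^ds/h$ and sum over the columns. □

We also need functions of $L$ to be almost local, and we use the Chebyshev expansion of Carne (1985) for this. Let $T_j$ be the $j$th Chebyshev polynomial evaluated at $I-2L/\Lambda$. It is a contraction of $L^2(\mu)$ with range $jbh$. If $\psi(\Lambda\sin^2(\vartheta/2))=\sum_{j\ge0}c_j\cos j\vartheta$ with $\sum_j|c_j|<\infty$, then $\psi(L)=\sum_jc_jT_j$, and so

$$\|\psi(L)g\|_{B(x,s)}\le\sum_{j\ge0}|c_j|\,\|g\|_{B(x,s+jbh)}. \tag{6}$$

## 3 Limit at the Boundary

The usual limit of $h^{-2}L$ retains only the bottom of the spectrum. To keep the rest, we magnify the graph by $1/h$ around a boundary point.

### 3.1 Graph Laplacian on a Half-Line

Consider a sequence of graphs satisfying (5) with $h_j,\theta_j\to0$, and boundary points $z_j\to x_0$. Apply the map $x\mapsto(x-z_j)/h_j$ and multiply the measure by $h_j^{-d}$. Call the resulting sets, measures and Laplacians $\Omega_j$, $\pi_j$ and $L_j$.

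Let $\mathbb H$ be the tangent half-space at $x_0$, and let $\pi_0$ be $p(x_0)$ times Lebesgue measure on $\mathbb H$. Define $L_0$ by the formulas of Section 2.1 with $\pi=\pi_0$ and $h=1$.

For functions $g_j$ on $\Omega_j$, write $g_j\to g$ if they are uniformly bounded on bounded sets and, for almost every $x\in\mathbb H$, we have $g_j(x^j)\to g(x)$ whenever $\Omega_j\ni x^j\to x$.

**Lemma 2.** *If $g_j\to g$, then $L_jg_j\to L_0g$. Also $\|g_j\|_{B(0,s)}\to\|g\|_{B(0,s)}$ for every $s$, where the norms refer to $M_j\pi_j$ and $M_0\pi_0$.*

*Proof.* The rescaled versions of $p$ converge vaguely to $\pi_0$. By (5) applied to boxes, so do the $\pi_j$. The extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5) then gives $\int g_jd\pi_j\to\int g\,d\pi_0$ whenever $g_j\to g$ and the supports stay bounded.

The rescaled radii converge locally uniformly to $r_0$, because $\pi_0(B(x,s))$ is continuous, and strictly increasing in $s$, for $x\in\mathbb H$. The kernel has countably many discontinuities. By Fubini's theorem, the pairs $(x,y)$ for which $|x-y|/r_0(x)$ or $|x-y|/r_0(y)$ is one of them form a null set. Thus $w_j(x^j,\cdot)\to w_0(x,\cdot)$ for almost every $x$ and every sequence $x^j\to x$. Integrating gives, in turn, the convergence of $q_j$, of $\tilde d_j$, of $L_jg_j$ and of the norms. □

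The operator $L_0$ maps functions of the height in $\mathbb H$ to functions of the height. On these it has the form
$$L_0g(x)=\frac1{M_0(x)}\int_0^\infty\bar w(x,y)\big(g(x)-g(y)\big)dy,\qquad x\ge0,$$
and it is self-adjoint on $L^2(\mathbb R_+,M_0\,dx)$ with spectrum in $[0,\Lambda]$. Here $M_0\asymp1$, and $\bar w$ is symmetric, bounded, nonnegative, and positive near the diagonal. There is a constant $R$ such that $\bar w(x,y)=0$ for $|x-y|>R$, and

$$L_0g(x)=v_0\big(g(x)-\kappa*g(x)\big)\qquad\text{for }x>R. \tag{7}$$

The function $\kappa$ is a one-dimensional marginal of the probability density on $\mathbb R^d$ proportional to $K(|z|/\bar r)$, where $\bar r$ is the value of $r_0$ away from the boundary. It is even and supported in $[-R,R]$. Its Fourier transform is $\hat\kappa(\xi)=\hat K(\bar r\xi e_1)/\hat K(0)$, which takes negative values exactly when $K$ is indefinite.

### 3.2 Spectrum of a Linear Function

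Let $\sigma$ be $L_0$ applied to the function $x\mapsto x$. It is bounded, and by (7) it vanishes on $(R,\infty)$. The next theorem locates its spectral measure without computing any eigenfunction of $L_0$.

**Theorem 3.** *For every kernel, the support of the spectral measure of $\sigma$ with respect to $L_0$ contains $v_0(1-\hat\kappa(\xi))$ for every real $\xi$.*

*Proof.* Inner products in this proof are those of $L^2(\mathbb R_+,M_0\,dx)$. Let $\zeta=1_{[0,3R]}$. By the symmetry of $\bar w$,

$$\langle\sigma,\zeta\rangle=\int_0^{3R}\!\!\int_{3R}^\infty\bar w(x,y)(x-y)\,dy\,dx<0. \tag{8}$$

Put $P=I-L_0/v_0$, and let $F$ be the support of the spectral measure of $\sigma$ with respect to $P$. Then $F\subset[-\beta,1]$ for some $\beta\ge1$. Suppose that $z_0=\hat\kappa(\xi_0)\notin F$ for some real $\xi_0$. We will contradict (8).

*Step 1: an analytic identity.* For $z\in\mathbb C\setminus F$, the spectral theorem defines $g_z=(P-z)^{-1}\sigma$, holomorphically in $z$. Extend $g_z$ by zero to $\mathbb R$, and put
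$$\Phi_z=\kappa*g_z-zg_z .$$
By (7), $\Phi_z$ is supported in $[-R,R]$. So $\hat\Phi_z(\xi)=\int\Phi_z(x)e^{-i\xi x}dx$ is jointly holomorphic for $\xi\in\mathbb C$ and $z\notin F$. Since $g_z$ is supported in $\mathbb R_+$, its transform converges for $\operatorname{Im}\xi<0$, and there
$$\hat\Phi_z(\xi)=(\hat\kappa(\xi)-z)\,\hat g_z(\xi).$$
The function $\Psi(\xi)=\hat\Phi_{\hat\kappa(\xi)}(\xi)$ is holomorphic on $U=\{\xi\in\mathbb C:\hat\kappa(\xi)\notin F\}$ and vanishes on the part of $U$ in the lower half-plane. Because $\xi_0$ is real, $\Psi$ vanishes on the whole component $U_0$ of $U$ containing $\xi_0$.

*Step 2: the set $H=\{\operatorname{Im}\xi>0,\ |\hat\kappa(\xi)|>\beta\}$ is connected.* The function $\hat\kappa(iy)=\int\kappa(x)\cosh(xy)dx$ increases to infinity for $y>0$. So $H$ meets the imaginary axis in a ray. A component $H'$ missing this ray would lie in an open quadrant. Since $|\hat\kappa|\le1$ on $\mathbb R$, the function $1_{H'}\log(|\hat\kappa|/\beta)$ would be subharmonic, zero on the boundary of the quadrant, and $O(1+|\xi|)$. The Phragmén–Lindelöf principle would make it nonpositive, which is false on $H'$.

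*Step 3: $H\subset U_0$.* For small $\epsilon>0$, the polynomial
$$Y(z)=1+\epsilon\big(\mathrm{dist}(z_0,F)^2-(z-z_0)^2\big)$$
satisfies $|Y|\le1$ on $F$ and $Y(z_0)>1$. Let $U_1$ be the component of $\{|Y\circ\hat\kappa|>1\}$ containing $\xi_0$. Then $U_1\subset U_0$. The function $1_{U_1}\log|Y\circ\hat\kappa|$ is subharmonic and nonconstant on $\mathbb C$, so it is unbounded above. Hence $U_0$ contains a point with $|\hat\kappa|>\beta$, and such a point is not real. Since $U_0$ is invariant under conjugation, it meets $H$. As $H$ is a connected subset of $U$, we get $H\subset U_0$.

*Step 4: compact support.* Let $z>\beta$ be real and not one of the countably many critical values of $\hat\kappa$. All roots of $\hat\kappa(\xi)=z$ are simple, and they lie in $H$ or in the lower half-plane. By Steps 1 and 3, $\hat\Phi_z$ vanishes at each of them. Thus $\hat g_z=\hat\Phi_z/(\hat\kappa-z)$ is entire.

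We use three classical facts (Levin, 1996).

- An entire quotient of two functions of exponential type has exponential type.
- An $L^2$ function whose Fourier transform is entire of exponential type has compact support (Paley–Wiener).
- The right endpoints of compact supports add under convolution (Titchmarsh).

The first two show that $g_z$ has compact support. The third, applied to $\Phi_z=(\kappa-z\delta_0)*g_z$, shows that $g_z=0$ on $(R,\infty)$. By analytic continuation in $z$, this holds for every $z>1$.

*Step 5: contradiction.* On $[0,R]$ we have $P\zeta=\zeta$. So for $z>1$,
$$\langle\sigma,\zeta\rangle=\langle g_z,(P-z)\zeta\rangle=\langle(1-z)g_z,\zeta\rangle .$$
As $z\downarrow1$, the vector $(1-z)g_z$ converges to the projection of $\sigma$ onto $\ker L_0$. This kernel is trivial, because a function with zero energy is constant and nonzero constants are not in $L^2(\mathbb R_+)$. Hence $\langle\sigma,\zeta\rangle=0$, contradicting (8). □

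## 4 Error Analysis

Let $f_k$ be the orthogonal projection of $f$ onto $S_k$ in $L^2(\pi)$. Then
$$\|\hat f_k-f\|_u^2=E_k(f)+\|\hat f_k-f_k\|_u^2 .$$
We treat the two terms in turn.

### 4.1 Approximation Error

Both lower bounds use the following observation. If $|\chi|\le1$ and $\chi=0$ on $[0,\lambda_k]$, then $\chi(L)$ annihilates $S_k$, so

$$\|\chi(L)f\|^2\le CE_k(f). \tag{9}$$

We begin with small $k$. A random walk started near the boundary moves away from it, and this changes the average of $f$ faster than the low frequencies of $f$ can account for.

**Lemma 4.** *For every kernel there is $c_1>0$ such that $E_k(f)\ge ck^{-3/d}$ whenever $k\le c_1h^{-d}$.*

*Proof.* We choose small constants $\delta,\tau,\eta$, in this order. Within the proof, $c$ and $C$ do not depend on them. Put $s=k^{-1/d}$, $\ell=\eta s$ and $c_1=(\delta\eta)^d$, so that $h\le\delta\ell$ and $\ell\le\eta\le\tau$. Let
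$$Q=(I-L/\Lambda)^J,\qquad J=\lceil\ell^2/h^2\rceil.$$
The operator $Q$ preserves positivity and $\mu$-integrals, and $0\le Q\le I$. Its Chebyshev expansion is $Q=\mathbb E\,T_{|X|}$, where $X$ is a sum of $J$ independent steps equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. In particular $\mathbb E(h|X|)^l\le C_l\ell^l$ for every $l>0$.

*Step 1: the walk leaves the boundary.* Let
$$A=Z_{\delta\ell}\cap B(x_0,\tau),\qquad A'=Z_{4\delta\ell}\cap B(x_0,2\tau).$$
Both sets have $\mu$-measure $\asymp\delta\ell\tau^{d-1}$. The function $g=Q1_A$ is nonnegative and has integral $\mu(A)$. By the spectral theorem, $\|g\|^2\le\mu(A)$ and $\langle Lg,g\rangle\le\Lambda\mu(A)/J$. Lemma 1(d) and the Cauchy–Schwarz inequality give
$$\int_{A'}g\,d\mu\le C\sqrt\delta\,\mu(A).$$
Fix $\delta$ so that this is at most $\mu(A)/4$.

The integral of $g$ outside $B(x_0,2\tau)$ is at most
$$C\Pr(bh|X|>\tau)\,\mu(A)^{1/2}\le C(\ell/\tau)^2\mu(A)^{1/2}.$$
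This is also at most $\mu(A)/4$ once $\eta$ is small in terms of $\delta$ and $\tau$. So half of the mass of $g$ lies where $\varrho>4\delta\ell$, and
$$\langle Q\varrho-\varrho,1_A\rangle=\langle\varrho,g\rangle-\langle\varrho,1_A\rangle\ge\delta\ell\,\mu(A).$$
Therefore
$$\|(I-Q)\varrho\|_A^2\ge c\,\delta^3\tau^{d-1}\ell^3. \tag{10}$$

*Step 2: from $\varrho$ to $f$.* By (3), the function $e=f-\gamma\varrho$ has zero gradient at $x_0$. So for $x\in A$ and $y\in\Omega$,
$$|e(y)-e(x)|\le C|y-x|(\tau+|y-x|).$$
Since $I-Q$ annihilates constants, (6) and the moment bounds on $X$ give $\|(I-Q)e\|_{B(x,\ell)}\le C\tau\ell^{1+d/2}$. Covering $A$ by $C(\tau/\ell)^{d-1}$ such balls, we get
$$\|(I-Q)e\|_A^2\le C\tau^{d+1}\ell^3.$$
Compare this with (10) and fix $\tau$ small. Then, with $c_2>0$ independent of $\eta$,
$$\|(I-Q)f\|_A\ge c_2\,\eta^{3/2}s^{3/2}. \tag{11}$$

*Step 3: the low frequencies.* Put $\epsilon=h/s$. By Lemma 1(a), $\lambda_k\le C_1\epsilon^2$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,C_1]$, and let $f^\flat=\chi(L/\epsilon^2)f$. By (9), $\|f-f^\flat\|^2\le CE_k(f)$. Moreover
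$$(I-Q)f^\flat=\psi(L/\epsilon^2)f,\qquad \psi(t)=\chi(t)\big(1-(1-\epsilon^2t/\Lambda)^J\big).$$
Since $J\epsilon^2\le2\eta^2$, we have $\|\psi\|_{C^{d+3}}\le C\eta^2$.

On $[-\pi,\pi]$, the function $\psi(\Lambda\epsilon^{-2}\sin^2(\vartheta/2))$ is supported in $|\vartheta|\le C\epsilon$. Its $l$th derivative is at most $C\eta^2\epsilon^{-l}$ for $l\le d+3$. Its cosine coefficients therefore satisfy
$$|c_j|\le C\eta^2\epsilon(1+\epsilon j)^{-d-3}.$$
As $\psi(0)=0$, we may apply (6) to $f-f(x)$, which gives $\|(I-Q)f^\flat\|_{B(x,s)}\le C\eta^2s^{1+d/2}$. Covering $A$ by $Cs^{1-d}$ such balls yields $\|(I-Q)f^\flat\|_A\le C\eta^2s^{3/2}$. Together with (11),
$$\|f-f^\flat\|\ge\|(I-Q)(f-f^\flat)\|_A\ge(c_2\eta^{3/2}-C\eta^2)\,s^{3/2}.$$
Fixing $\eta$ small completes the proof. □

For larger $k$ we use the boundary limit. Define
$$\lambda^*=v_0\sup_{\xi\in\mathbb R}(1-\hat\kappa(\xi)).$$
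Then $\lambda^*\ge v_0$ for every kernel, with strict inequality exactly when $K$ is indefinite.

**Lemma 5.** *Fix a kernel and $0<\lambda'<\lambda^*$. Then $E_k(f)\ge ch^3$ whenever $\lambda_k\le\lambda'$. Here $c$, $C_0$ and $h_0$ may depend on $\lambda'$.*

*Proof.* Choose $\chi\in C_c^\infty((\lambda',\infty))$ with $0\le\chi\le1$ and $\chi(\lambda^*)=1$, and write $\chi(\lambda)=\lambda\psi(\lambda)$. By Theorem 3, $\lambda^*$ lies in the support of the spectral measure of $\sigma$, so $\psi(L_0)\sigma\ne0$. Choose $R_1$ so that this function, viewed on $\mathbb H$, has positive norm on $B(0,R_1)$.

We claim that there are $\tau,c>0$ such that, whenever $h$ and $\theta$ are small enough,
$$\|\chi(L)f\|_{B(z,R_1h)}\ge ch^{1+d/2}\qquad\text{for all }z\in\partial\Omega\cap B(x_0,\tau). \tag{12}$$
Suppose not. Then there is a sequence as in Section 3.1 with $\|\psi(L_j)\sigma_j\|_{B(0,R_1)}\to0$, where
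$$\sigma_j=L_j\Big[\frac{f(z_j+h_j\,\cdot)-f(z_j)}{h_j}\Big].$$
By (3), the bracket converges to $\gamma$ times the height. Lemma 2 gives $\sigma_j\to\gamma\sigma$. Also $|\sigma_j|\le C$ everywhere, since $f$ is Lipschitz.

Expand $\psi$ in Chebyshev polynomials as in (6). The coefficients $c_i$ decay faster than any power of $i$. The terms with $i>l$ contribute at most $C\sum_{i>l}|c_i|(R_1+bi)^{d/2}$ to the norm on $B(0,R_1)$, uniformly in $j$. By Lemma 2, the norm of the sum of the other terms converges as $j\to\infty$ to the corresponding norm for $L_0$. Letting $l\to\infty$, we obtain
$$\|\psi(L_j)\sigma_j\|_{B(0,R_1)}\to|\gamma|\,\|\psi(L_0)\sigma\|_{B(0,R_1)}>0.$$
This contradiction proves (12).

There are at least $ch^{1-d}$ disjoint balls of the kind in (12). Hence $\|\chi(L)f\|^2\ge ch^3$, and (9) applies. □

Let $k^*$ be the number of eigenvalues of $L$ in $[0,v_1/2]$.

**Theorem 6.** *Assume (2). With probability at least $1-1/u$, the following hold simultaneously for all admissible $h$.*

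*(a) If $K$ is indefinite, then*
$$E_k(f)\ge c\,(k^{-3/d}+h^3)$$
*for all $k\le cu$. For random walk Laplacians this holds for all $k\le u-Ch^{-d}$. When $u=\infty$ it holds for all $k$.*

*(b) For every kernel, $k^*\asymp h^{-d}$, and for all $k\ge k^*$,*
$$E_k(f)\le C\Big(h^3+h^2\,\frac{\log u}{uh^d}\Big).$$

*Proof.* (a) Put $\delta=(\lambda^*-v_0)/3>0$. By Lemma 1(c), there is a fixed small ball $A$ in the interior of $\Omega$, near $x_0$, on which $V\le v_0+\delta$. In the random walk case we may take $A=\Omega$.

The functions supported on $A$ form a space of dimension $u\pi(A)$. By Lemma 1(b) and the min-max principle,
$$\lambda_k\le v_0+2\delta<\lambda^*\qquad\text{for }k\le\pi(A)(u-Ch^{-d}).$$
Since $\pi(A)\ge c$ and $uh^d$ is large, this covers the stated ranges of $k$. Lemma 5 gives $E_k(f)\ge ch^3$. If $k>c_1h^{-d}$, then $h^3\ge ck^{-3/d}$. Otherwise Lemma 4 supplies the term $k^{-3/d}$.

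(b) Lemma 1(a) gives $k^*\ge ch^{-d}$. Lemma 1(b), with $A=\Omega$ and $\delta=v_1/4$, shows that the spectrum in $[0,v_1/2]$ consists of at most $Ch^{-d}$ eigenvalues. By the spectral theorem, $E_k(f)\le C\|Lf\|^2$ for $k\ge k^*$. On $Z_{Ch}$, which has measure $O(h)$, we have $|Lf|\le Ch$. Elsewhere Lemma 1(c) applies. So $\|Lf\|^2\le C(h^3+h^2\theta^2)$. □

For an indefinite kernel, a random walk Laplacian and $uh^{d+1}\ge\log u$, the approximation error thus has a long plateau. It stays of order $h^3$ from $k\asymp h^{-d}$ all the way to $k=u-Ch^{-d}$.

### 4.2 Least Squares Estimate Error

Given $\pi$, the labeled points are a uniformly random subset of the data, or an i.i.d. sample from $p$ if $u=\infty$. The next lemma uses standard arguments; for part (b), compare Cohen et al. (2013).

**Lemma 7.** *Condition on $\pi$ in the event $\mathcal G$, and fix an admissible $h$ and $0<\varepsilon<1$.*

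*(a) Fix $k_0$. With probability at least $1-\varepsilon$, we have $\mathrm{MSE}_k\ge c\varepsilon k_0/n$ for all $k\ge k_0$ for which $\hat f_k$ is unique.*

*(b) With probability at least $1-\varepsilon-Ch^{-d}e^{-cnh^d}$, the fit $\hat f_{k^*}$ is unique and*
$$\mathrm{MSE}_{k^*}\le C\big(E_{k^*}(f)/\varepsilon+k^*/n\big).$$

*Proof.* Orthonormalize $\phi_1,\phi_2,\dots$ in $L^2(\pi)$ to get $e_1,e_2,\dots$. Let $G$ be the $k\times k$ matrix with entries $G_{jl}=\sum_{i\le n}e_j(x_i)e_l(x_i)$. Then $\mathbb E\,G=nI$.

(a) Given the inputs, the covariance of the fitted coefficients is at least $cG^{-1}$. Since $(G^{-1})_{jj}\ge1/G_{jj}$,
$$\mathrm{MSE}_k\ge c\operatorname{tr}G^{-1}\ge\frac{c\,k_0^2}{\sum_{j\le k_0}G_{jj}}.$$
The denominator does not depend on $k$ and has mean $nk_0$. Apply Markov's inequality.

(b) Take $k=k^*$. For $j\le k$ we have $\phi_j=W\phi_j/(V-\lambda_j)$, with $V-\lambda_j\ge v_1/2$. Bessel's inequality gives $\sum_{j\le k}\phi_j(x)^2\le Ch^{-d}$. By the equivalence of the norms, the same bound holds for the $e_j$.

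We use the matrix Chernoff bound (Tropp, 2011, 2012). It says that if $n$ positive semidefinite $k\times k$ matrices of norm at most $B$ are drawn, with or without replacement, from a population with mean $I$, then their sum is at least $nI/2$ except with probability $ke^{-n/(8B)}$. Here $B=Ch^{-d}$.

Let $\|\cdot\|_n$ be the empirical norm on the labeled points. When $G\succeq nI/2$, averaging over the labels gives
$$\mathbb E_y\|\hat f_k-f_k\|_u^2\le2\,\mathbb E_y\|\hat f_k-f_k\|_n^2\le2\|f-f_k\|_n^2+Ck/n.$$
Finally, $\|f-f_k\|_n^2$ has mean $E_k(f)$, and Markov's inequality applies. □

## 5 Optimal Error Rate

Balancing the two errors determines the rate. The constants do not depend on the amount of unlabeled data.

**Theorem 8.** *Assume (2). Let $n$ be sufficiently large, $n\le u\le\infty$ and $0<\varepsilon<1$.*

*(a) Let $K$ be indefinite, and let $h$ be any admissible radius, possibly chosen as a function of $\pi$. With probability at least $1-\varepsilon-1/n$,*
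$$\mathrm{MSE}_k\ge c\,\varepsilon\,n^{-\frac3{d+3}}$$
*for every $k$ for which the least squares fit is unique.*

*(b) For any kernel, take $h=n^{-1/(d+3)}$ and $k=k^*\asymp n^{d/(d+3)}$. With probability at least $1-\varepsilon-2/n$, the fit is unique and*
$$\mathrm{MSE}_k\le C\varepsilon^{-1}n^{-\frac3{d+3}}.$$

*Proof.* (a) Let $k_0=\lceil n^{d/(d+3)}\rceil$, which is at most $cu$ for large $n$. For $k\le k_0$, Theorem 6(a) gives $\mathrm{MSE}_k\ge E_k(f)\ge ck_0^{-3/d}$. For $k\ge k_0$, Lemma 7(a) gives $\mathrm{MSE}_k\ge c\varepsilon k_0/n$.

(b) We have $\log u/(uh^d)\le\log n/(nh^d)=h^3\log n$. So for large $n$ the radius is admissible, and Theorem 6(b) gives $E_{k^*}(f)\le Ch^3$. Also $k^*/n\le Ch^3$. Apply Lemma 7(b). □

The exponent $3/(d+3)$ is the minimax exponent $2m/(2m+d)$ at $m=3/2$. For these graphs, a second derivative improves on the $C^1$ rate $n^{-2/(d+2)}$, and further derivatives give no additional gain under (2). Even a linear function on a ball is learned at the rate $n^{-3/(d+3)}$.

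## 6 Analysis for Positive Definite Kernels

In this section the graph has fixed radius. We first show, by a standard native space argument, that the hypothesis on the kernel in Theorem 6(a) is necessary for random walk Laplacians.

**Proposition 9.** *Let $N=d$ and $u=\infty$. Let $L$ be a random walk Laplacian with a positive definite kernel, and fix $h>0$. Then $E_k(f)\to0$ as $k\to\infty$. If also $\hat K(\xi)\asymp(1+|\xi|)^{-2s}$ and $f\in C^\infty(\Omega)$, then $E_k(f)\le C_hk^{-2s/d}$.*

*Proof.* Put $K_h(z)=h^{-d}K(|z|/h)$, $\rho=pq^{-\alpha}1_\Omega$ and $D=K_h*\rho$. Then $d\mu=\rho D\,dx$, $L=I-W$, and
$$\langle Wg,g\rangle=(2\pi)^{-d}\int\hat K_h\,|\widehat{\rho g}|^2d\xi .$$
The function $\hat K_h$ is nonnegative and analytic, so it is positive almost everywhere. Thus $W$ is compact and strictly positive. The eigenfunctions with $\lambda_j<1$ are therefore complete, which proves the first claim.

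Under the second hypothesis, $\langle Wg,g\rangle\asymp\|\rho g\|_{H^{-s}}^2$, with constants depending on $h$. A space of piecewise polynomials of dimension at most $k$ approximates the unit ball of $H^s(\Omega)$ within $Ck^{-s/d}$ in $L^2$. Taking $\rho g$ orthogonal to this space, the min-max principle gives $1-\lambda_{k+1}\le C_hk^{-2s/d}$.

Extend $f$ smoothly with compact support. Then $fD\in H^s(\mathbb R^d)$. Let $g$ be the component of $f$ orthogonal to $S_k$ in $L^2(\mu)$. We have
$$\|g\|^2=\int fD\,\rho g\,dx\le C_h\langle Wg,g\rangle^{1/2}\le C_h(1-\lambda_{k+1})^{1/2}\|g\|,$$
which proves the second claim. □

Wendland's compactly supported kernels satisfy the second hypothesis with arbitrarily large $s$ (Wendland, 2005, Theorem 10.35). In the setting of Proposition 9, with small $h$ and under (2), we obtain a dichotomy: $E_k(f)\to0$ if and only if the kernel is positive definite.

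Without normalization, positive definiteness does not help.

**Proposition 10.** *Assume (2), and let $L$ be the unnormalized Laplacian with $\alpha=0$ and fixed radius. For every kernel, $E_k(f)\ge c(k^{-3/d}+h^3)$ on $\mathcal G$, for all admissible $h$ and all $k\le cuh$. The conclusion of Theorem 8(a) also holds for every kernel.*

*Proof.* Here $V=q$. Near the boundary only about half of each ball lies in $\Omega$. So on $A=Z_{\tau h}\cap B(x_0,\tau)$, (5) gives
$$V=v_0/2+O(\tau+h+\theta).$$
Fix $\tau$ small enough that $V\le0.7v_0$ on $A$. Then $\pi(A)\ge ch$. By Lemma 1(b) and the min-max principle, $\lambda_k\le0.8v_0<\lambda^*$ for $k\le\pi(A)(u-Ch^{-d})$. Lemmas 4 and 5 give the first claim.

For the second claim, the proof of Theorem 8(a) only needs $E_k(f)\ge ck^{-3/d}$ for $k\le k_0$. If $k\le c_1h^{-d}$, this is Lemma 4. Otherwise $h\ge cn^{-1/(d+3)}$, so $k_0\le cuh$ for large $n$, and the first claim applies. □

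## 7 Discussion

**Comparison to Upper Bounds for Laplacian Eigenmaps**

Theorem 4 of Zhou and Srebro (2011) is stated for $C^m$ functions, and its derivation invokes boundary conditions. Green et al. (2021) assume zero trace when the smoothness exceeds one, and Shi et al. (2023) extend their analysis to normalized Laplacians. Rosa and Rousseau (2024) treat every Hölder order on manifolds without boundary. Theorem 8 and Proposition 10 show that, for the graphs and radii considered here, the minimax rate for $m\ge2$ cannot hold without a boundary condition. Our upper bound follows Green et al. in controlling the bias through a power of the graph Laplacian.

**Comparison to Other Work on the Boundary**

The slow convergence of cosine series, and its repair by adding polynomials, are classical (Eubank and Speckman, 1990). Coifman and Lafon (2006) identify the Neumann limit, and Belkin et al. (2012) describe the values of $Lf$ near the boundary. Neither result says how $f$ is distributed among eigenvectors of index $h^{-d}$ and beyond, which is what Theorem 3 controls. The idea of continuing a Fourier identity analytically to force compact support comes from Rellich-type theorems and proofs of the absence of embedded eigenvalues (Littman, 1966; Kuchment and Vainberg, 2000). Here the continuation runs along the curve $z=\hat\kappa(\xi)$, so the spectral parameter varies with the frequency.

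**Normalized Graph Laplacian**

Zhou and Srebro motivate their normalization through the weight in the limit operator. Propositions 9 and 10 show an effect of normalization that this limit does not capture. With the same sufficiently smooth Wendland kernel and infinite unlabeled data, a random walk Laplacian approximates smooth functions faster than $k^{-3/d}$, while the unnormalized Laplacian does not.

**Scope of the Lower Bound**

Untruncated Gaussian weights are not covered. They are positive definite, and spectral algorithms with a fixed Gaussian kernel can be minimax optimal (Lin and Reimherr, 2025). For truncated Gaussian weights, our constants depend on the truncation level, and the compactness argument in Lemma 5 gives no numerical value for them. We also do not treat the symmetric normalized Laplacian, eigenvectors selected out of order, or radii outside the admissible range. Theorem 6 holds for all admissible radii at once, but Theorem 8(a) does not cover a radius chosen using the labels.
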